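# A Direct Proof of the Stability of Singular Semidefinite Programs under Face and Rank Conditions

Claude

*Autonomous unpublished manuscript*

We study the optimal value of a semidefinite program (SDP) whose primal problem is strictly feasible and whose dual problem is feasible. Sekiguchi and Waki proved that this value is continuous under perturbations which keep the dual feasible, move its minimal face continuously, and preserve the rank of the constraints restricted to that face. We give a short, self-contained proof of their theorem. By minimizing along the rays that start at one feasible point, we express the optimal value through the maximum of an explicit locally Lipschitz function over a fixed sphere. Continuity is then read off from the formula, without duality, pseudoinverses, bounds on optimal solutions or subsequences. Under the same assumptions, the formula bounds the change of the optimal value linearly by the change of the data and of the face.

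**Keywords:** Semidefinite programming, sensitivity, minimal face, rank condition, radial projection

2020 Mathematics subject classification: 90C31, 90C22

## 1. Introduction

### 1.1. A singular SDP and two perturbations

Let $\mathbb{S}^n$ be the space of real symmetric $n\times n$ matrices with the inner product $A\bullet B=\operatorname{tr}(AB)$. We write $\mathbb{S}^n_+$ and $\mathbb{S}^n_{++}$ for the sets of its positive semidefinite and positive definite elements. Given $A_0,\dots,A_m\in\mathbb{S}^n$, $b\in\mathbb{R}^m$ and $K=\{1,\dots,m\}$, consider the pair

$$\sup_{y,Z}\Big\{b^Ty : A_0-\sum_{k\in K}y_kA_k=Z,\ Z\in\mathbb{S}^n_+\Big\},\tag{P}$$

$$\inf_X\big\{A_0\bullet X : A_k\bullet X=b_k\ (k\in K),\ X\in\mathbb{S}^n_+\big\}.\tag{D}$$

Each problem is called *strictly feasible* if it has a feasible point whose matrix variable is positive definite. The pair is *singular* if at least one of the two problems is not strictly feasible.

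The optimal value of a singular SDP can jump when the coefficient matrices move. A small instance of (D) is

$$\inf_X\big\{2X_{23} : X_{11}=0,\ X_{12}=0,\ X_{22}+X_{33}=1,\ X\in\mathbb{S}^3_+\big\}.\tag{1}$$

Its optimal value is $-1$, and its feasible matrices are supported on the lower right $2\times2$ block. We perturb it in two ways, with $t>0$.

- If the third constraint becomes $X_{22}+(1+t)X_{33}=1$, the optimal value is $-1/\sqrt{1+t}$, which tends to $-1$.
- If the second constraint becomes $X_{12}+tX_{23}=0$, the optimal value is $0$ for every $t>0$.

On the $2\times 2$ block, the constraints of (1) have rank one. The first perturbation keeps this rank, while the second raises it to two. Sekiguchi and Waki [8] observed such jumps in an $H_\infty$ control problem and found conditions that exclude them. Our aim is a simpler proof that their conditions suffice.

### 1.2. Contribution and literature

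For $t\ge0$, let $A_k(t)\in\mathbb{S}^n$ and $b(t)\in\mathbb{R}^m$ be continuous at $t=0$, with $A_k(0)=A_k$ and $b(0)=b$. We put

$$v(t)=\inf_X\big\{A_0(t)\bullet X : A_k(t)\bullet X=b_k(t)\ (k\in K),\ X\in\mathbb{S}^n_+\big\}.\tag{$D_t$}$$

The main theorem of Sekiguchi and Waki is [8, Theorem 3.9], numbered Theorem 3.1 in the revision [9]. It assumes that (P) is strictly feasible, (D) is feasible and $A_1,\dots,A_m$ are linearly independent. It concludes that $v$ is continuous at $0$ if $(D_t)$ stays feasible, its minimal face moves continuously, and the constraints restricted to that face keep their rank. Our contribution is a direct proof of the whole theorem (Theorem 3.3). Linear independence is not used.

The proof in [8] restricts $(D_t)$ to the minimal face and follows the optimal solutions of the resulting primal–dual pair. It moves strictly feasible points by Stewart's theorem on the continuity of the pseudoinverse [10]. It then applies strong duality, bounds both optimal sets uniformly, and characterizes optimal pairs as saddle points. A second use of the pseudoinverse selects bounded multipliers, and a subsequence argument gives upper semicontinuity of the optimal sets. The continuity of $v$ is deduced from this. The revision [9] also works with the pseudoinverse, strong duality, uniform bounds and saddle points, and it adds an attainment theorem for dependent constraints.

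A proof can also be assembled along the standard lines of parametric optimization [2, 4, 11], where rank conditions on linear constraints are classical. After the restriction to the face and the linear algebra, that route needs two further arguments. Upper semicontinuity uses the density of the positive definite points in the reduced feasible region. Lower semicontinuity uses either uniformly bounded sublevel sets and a convergent subsequence, or strong duality.

We keep the restriction to the minimal face, an idea of Borwein and Wolkowicz [3], and carry out the linear algebra by inverting one square matrix. All the remaining steps of these proofs are replaced by a linear program in one variable (Lemma 3.2). Its solution gives the formula (5) for $v(t)$, from which both semicontinuities follow at once. Compactness enters only through maxima over fixed unit spheres, and no result of the literature is invoked. We do not reprove the intermediate results of [8] on optimal sets, since the theorem does not need them.

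The device of following rays from a strictly feasible point is not ours. It is the classical Minkowski gauge, and Renegar [7, Sections 2 and 5] used it to turn an SDP into an eigenvalue problem suited to first-order methods. He normalizes the directions by their objective value, so they range over an affine space that depends on the data. We parametrize them by a fixed sphere, and write the gain along a ray in a form that stays continuous when the ray ceases to be a descent direction. This is what makes the formula useful for perturbations. It also yields a linear estimate (Corollary 4.1), of the kind known for well-posed conic programs from [6].

Section 2 contains two standard facts with their proofs. Section 3 proves the theorem. Section 4, which is not needed for that proof, draws consequences for the rate of change of the optimal value and for the minimal face.

## 2. Preliminaries on the minimal face and on maxima

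A convex subset $F$ of $\mathbb{S}^n_+$ is a *face* if, for $X,X'\in\mathbb{S}^n_+$ and $0<\lambda<1$, the relation $\lambda X+(1-\lambda)X'\in F$ implies $X,X'\in F$. For example, if $u\in\mathbb{R}^n$, then
$$\{X\in\mathbb{S}^n_+ : Xu=0\}=\{X\in\mathbb{S}^n_+ : u^TXu=0\}$$
is a face. The *minimal face* of (D) is the smallest face that contains its feasible region. For $V\in\mathbb{R}^{n\times r}$, we write
$$F(V)=\{VYV^T : Y\in\mathbb{S}^r_+\}.$$
The dimension of the span of matrices $B_1,\dots,B_m$ is denoted by $\operatorname{rank}\langle B_1,\dots,B_m\rangle$. "For small $t$" means for all $t$ in some interval $[0,\eta]$ with $\eta>0$.

**Lemma 2.1.** *Suppose that (D) is feasible and has the minimal face $F(V)$, where $r\ge1$ and $V^TV=I_r$. Then $VE_0V^T$ is feasible in (D) for some $E_0\in\mathbb{S}^r_{++}$.*

*Proof.* The set $C$ of all $Y\in\mathbb{S}^r_+$ such that $VYV^T$ is feasible is nonempty and convex. Take $E_0\in C$ of maximal rank, and let $x\in\ker E_0$. For $Y\in C$, the matrix $(E_0+Y)/2\in C$ has the kernel $\ker E_0\cap\ker Y$, so maximality forces $Yx=0$. Hence the face $\{X\in\mathbb{S}^n_+ : XVx=0\}$ contains the feasible region. It therefore contains $VV^T\in F(V)$, which gives $Vx=0$ and $x=0$. □

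The second fact is the elementary case of the maximum theorem [1] in which the constraint set does not move, stated for Lipschitz functions.

**Lemma 2.2.** *Let $U$ be an open set and $S$ a nonempty compact set, each in a Euclidean space. If $f:U\times S\to\mathbb{R}$ is locally Lipschitz, then so is $u\mapsto\max_{z\in S}f(u,z)$.*

*Proof.* For a closed ball $N\subset U$, the function $f$ is Lipschitz on the compact set $N\times S$. Now use $|\max_z f(u,z)-\max_z f(u',z)|\le\max_z|f(u,z)-f(u',z)|$. □

## 3. Main results

### 3.1. Continuity of affine spaces

Let $B_k(t)\in\mathbb{S}^r$ $(k\in K)$ be continuous at $t=0$, and define
$$L_t=\{Y\in\mathbb{S}^r : B_k(t)\bullet Y=b_k(t)\ (k\in K)\}.\tag{2}$$

**Lemma 3.1.** *Suppose that $L_t\neq\emptyset$ and $\operatorname{rank}\langle B_1(t),\dots,B_m(t)\rangle=p$ for small $t$. Let $E_0\in L_0$ and $d=\dim\mathbb{S}^r-p$. Then for small $t$ there are $E_t\in\mathbb{S}^r$ and injective linear maps $H_t:\mathbb{R}^d\to\mathbb{S}^r$ such that*
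$$L_t=\{E_t-H_tz : z\in\mathbb{R}^d\},\qquad (E_t,H_t)\to(E_0,H_0)\quad(t\to0).$$

*Proof.* Renumber so that $B_1(0),\dots,B_p(0)$ are linearly independent, and extend them by $G_1,\dots,G_d$ to a basis of $\mathbb{S}^r$. The linear map
$$M_tY=\big(B_1(t)\bullet Y,\dots,B_p(t)\bullet Y,\ G_1\bullet Y,\dots,G_d\bullet Y\big)$$
is invertible at $t=0$. Hence it is invertible for small $t$, and $M_t^{-1}\to M_0^{-1}$. In particular, $B_1(t),\dots,B_p(t)$ are independent, so their span contains every $B_k(t)$, $k\in K$, by the rank assumption. As the system in (2) is consistent, its first $p$ equations imply the others. Thus we can take
$$E_t=M_t^{-1}\big(b_1(t),\dots,b_p(t),\ G_1\bullet E_0,\dots,G_d\bullet E_0\big),\qquad H_tz=M_t^{-1}(0,z).\qquad\square$$

### 3.2. Minimization along a ray

For $Z,E\in\mathbb{S}^r_{++}$ and $W\in\mathbb{S}^r\setminus\{O\}$, we define
$$\rho(E,W)=\max_{\|x\|=1}\frac{x^TWx}{x^TEx},\qquad g(Z,E,W)=\frac{\max\{Z\bullet W,\ 0\}}{\max\{\rho(E,W),\ -Z\bullet W\}}.$$
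The next lemma says that $g$ is the largest decrease of $Y\mapsto Z\bullet Y$ obtainable by moving from $E$ in the direction $-W$ within the cone.

**Lemma 3.2.** *The function $g$ is well defined and locally Lipschitz, and*
$$g(Z,E,W)=\max_s\{s\,(Z\bullet W) : s\ge0,\ E-sW\in\mathbb{S}^r_+\}.\tag{3}$$

*Proof.* Write $\rho=\rho(E,W)$. If $\rho\le0$, then $-W$ is a nonzero positive semidefinite matrix, and so $-Z\bullet W>0$. Thus the denominator of $g$ is always positive. By Lemma 2.2, $\rho$ is locally Lipschitz, and hence so is $g$.

For $s\ge0$, the constraint $E-sW\in\mathbb{S}^r_+$ is equivalent to $s\rho\le1$. If $Z\bullet W\le0$, both sides of (3) are zero. If $Z\bullet W>0$, the positive denominator must equal $\rho$, and the maximum in (3) is attained at $s=1/\rho$. □

### 3.3. Stability of singular SDPs

The unperturbed pair is required to satisfy the following.

*Condition* 1. (D) is feasible and (P) is strictly feasible.

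**Theorem 3.3.** *Assume Condition 1, and let the minimal face of (D) be $F(V)$ with $V^TV=I_r$. Let $\delta>0$, and let $V(t)\in\mathbb{R}^{n\times r}$ satisfy $V(t)\to V(0)=V$ as $t\to0$. Suppose that for every $t\in[0,\delta]$:*

1. *$(D_t)$ is feasible;*
2. *the feasible region of $(D_t)$ is contained in $F(V(t))$;*
3. $\operatorname{rank}\langle V(t)^TA_k(t)V(t) : k\in K\rangle=\operatorname{rank}\langle V^TA_kV : k\in K\rangle$.

*Then $v(t)$ is finite for small $t$, and $v(t)\to v(0)$ as $t\to0$.*

*Proof.* If $r=0$, then $v=0$ on $[0,\delta]$, so let $r\ge1$. Put $B_k(t)=V(t)^TA_k(t)V(t)$ for $k=0,\dots,m$, and define $L_t$ by (2). By assumptions 1 and 2, the substitution $X=V(t)YV(t)^T$ shows that $L_t\ne\emptyset$ and
$$v(t)=\inf\{B_0(t)\bullet Y : Y\in L_t\cap\mathbb{S}^r_+\}.\tag{4}$$
Take $E_0\in L_0\cap\mathbb{S}^r_{++}$ from Lemma 2.1. By assumption 3, Lemma 3.1 supplies $d$, $E_t$ and $H_t$. Let $(\bar y,\bar Z)$ be a strictly feasible point of (P), and put
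$$Z_t=B_0(t)-\sum_{k\in K}\bar y_kB_k(t).$$
Since $E_t\to E_0$ and $Z_t\to Z_0=V^T\bar ZV$, both $E_t$ and $Z_t$ are positive definite for small $t$.

If $d=0$, then $v(t)=B_0(t)\bullet E_t$ and we are done. Otherwise $L_t$ is the union of the rays $\{E_t-sH_tz : s\ge0\}$ with $\|z\|=1$. The matrix $H_tz$ is nonzero and orthogonal to $B_k(t)$ for all $k\in K$. On the corresponding ray, the objective of (4) therefore equals $B_0(t)\bullet E_t-s\,(Z_t\bullet H_tz)$. Minimizing over each ray by Lemma 3.2, we obtain for small $t$
$$v(t)=B_0(t)\bullet E_t-\max_{\|z\|=1}g(Z_t,E_t,H_tz).\tag{5}$$
By Lemmas 2.2 and 3.2, the function
$$\Phi(B,Z,E,H)=B\bullet E-\max_{\|z\|=1}g(Z,E,Hz)$$
is locally Lipschitz on the open set where $Z,E$ are positive definite and $H$ is injective. Hence
$$v(t)=\Phi(B_0(t),Z_t,E_t,H_t)\to\Phi(B_0(0),Z_0,E_0,H_0)=v(0).\qquad\square$$

*Remark* 3.4. Theorem 3.3 contains [8, Theorem 3.9]. There, $(D_t)$ is assumed feasible, with the minimal face
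$$\left\{Q(t)\begin{pmatrix}O&O\\O&Y\end{pmatrix}Q(t)^T : Y\in\mathbb{S}^r_+\right\},$$
where $Q(t)$ tends to the orthogonal matrix $Q$ that describes the minimal face of (D). We may take $Q(0)=Q$. Let $V(t)$ consist of the last $r$ columns of $Q(t)$. The displayed face is then $F(V(t))$, so assumption 2 holds. The lower right $r\times r$ block of $Q(t)^TA_k(t)Q(t)$ is $V(t)^TA_k(t)V(t)$, so the rank condition of [8] is exactly assumption 3. The choice $V(t)=V$ gives [8, Corollary 3.10].

The nonsingular case [8, Theorem 3.4], which goes back to Gol'shtein [5], follows as well.

**Corollary 3.5.** *If (P) and (D) are strictly feasible and $A_1,\dots,A_m$ are linearly independent, then $v$ is continuous at $0$.*

*Proof.* The minimal face of (D) is $\mathbb{S}^n_+$, and we take $V(t)=I_n$. For small $t$, the matrices $A_1(t),\dots,A_m(t)$ are independent, so their rank is constant and $L_t\neq\emptyset$. Lemma 3.1, applied to a strictly feasible point $E_0$ of (D), gives positive definite points $E_t\in L_t$ for small $t$. Thus $(D_t)$ is feasible, and Theorem 3.3 applies. □

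## 4. Behavior of optimal values and minimal faces under perturbations

Formula (5) also controls the speed of convergence. We measure the perturbation by
$$\Delta(t)=\sum_{k=0}^m\|A_k(t)-A_k\|+\|b(t)-b\|+\|V(t)-V\|.$$

**Corollary 4.1.** *Under the assumptions of Theorem 3.3, there is $c>0$ such that $|v(t)-v(0)|\le c\,\Delta(t)$ for small $t$.*

*Proof.* We may assume $r\ge1$. The quantities $B_k(t)$, $Z_t$ and $M_t$ differ from their values at $0$ by $O(\Delta(t))$. Since $M_t^{-1}-M_0^{-1}=M_t^{-1}(M_0-M_t)M_0^{-1}$, the same is true of $E_t$ and $H_t$. The claim follows from $v(t)=B_0(t)\bullet E_t$ if $d=0$, and from the local Lipschitz continuity of $\Phi$ if $d\ge1$. □

*Example* 4.2. The term $\|V(t)-V\|$ cannot be removed from $\Delta(t)$. Consider
$$\inf_X\big\{X_{23} : X_{33}=1,\ X_{22}-X_{13}=0,\ X_{11}-4t^3X_{23}=-3t^4,\ X\in\mathbb{S}^3_+\big\}.$$
Put $V(t)=(t^2,t,1)^T$, $u=(1,0,-t^2)^T$ and $w=(0,1,-t)^T$. The matrix $V(t)V(t)^T$ is feasible, and every feasible $X$ satisfies
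$$u^TXu+2t^2\,w^TXw=X_{11}-4t^3X_{23}+3t^4X_{33}+2t^2(X_{22}-X_{13})=0.$$
For $t>0$, this gives $Xu=Xw=0$, and hence $X=V(t)V(t)^T$. For $t=0$, the same conclusion holds because $X_{11}=0$ forces $X_{22}=X_{13}=0$.

Thus the minimal face at $t=0$ is $F(V(0))$, and assumptions 1–3 hold with $r=1$ and rank one. Problem (P) is strictly feasible, since for $y=(-1,-1,-1)^T$ its matrix $Z$ satisfies
$$x^TZx=(x_1-x_3/2)^2+(x_2+x_3/2)^2+x_3^2/2.$$
The data change by $O(t^3)$, whereas $v(t)-v(0)=t$.

Assumption 2 of Theorem 3.3 asks only for an inclusion. Minimality of the face is then automatic; compare [8, Lemma 4.1] for a fixed face.

**Proposition 4.3.** *Under the assumptions of Theorem 3.3, $F(V(t))$ is the minimal face of $(D_t)$ for small $t$.*

*Proof.* The case $r=0$ is clear. Otherwise $V(t)$ has full column rank for small $t$, and $F(V(t))$ is the intersection of the faces $\{X\in\mathbb{S}^n_+ : Xu=0\}$ over $u\in\ker V(t)^T$. So it is a face, and it contains the feasible region.

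Let $F$ be any face containing the feasible region. Then $V(t)E_tV(t)^T\in F$. Given $Y\in\mathbb{S}^r_+$, choose $\epsilon>0$ such that $Y'=E_t+\epsilon(E_t-Y)\in\mathbb{S}^r_+$. Since $E_t=(\epsilon Y+Y')/(1+\epsilon)$, the definition of a face gives $V(t)YV(t)^T\in F$. Hence $F(V(t))\subseteq F$. □

## 5. Conclusions

We have derived the continuity theorem of Sekiguchi and Waki from the single identity (5), in which each hypothesis has a visible role. Minimality of the face provides a positive definite center for the rays. Feasibility of $(D_t)$ and the face and rank conditions let this center and the directions move continuously. Strict feasibility of (P) keeps the denominator of $g$ positive. Perturbations that change the dimension of the minimal face, such as those discussed in [8, Remark 4.9], lie outside the theorem and are not treated here.

## References

[1] C. Berge, "Topological Spaces", Macmillan, New York, 1963.

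[2] J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems", Springer, 2000.

[3] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem", J. Aust. Math. Soc., 30, 369–380, 1981.

[4] G. B. Dantzig, J. Folkman and N. Shapiro, "On the continuity of the minimum set of a continuous function", J. Math. Anal. Appl., 17, 519–548, 1967.

[5] E. G. Gol'shtein, "Theory of Convex Programming", Translations of Mathematical Monographs, 36, American Mathematical Society, 1972.

[6] J. Renegar, "Some perturbation theory for linear programming", Math. Program., 65, 73–91, 1994.

[7] J. Renegar, "Efficient first-order methods for linear programming and semidefinite programming", arXiv:1409.5832, 2014.

[8] Y. Sekiguchi and H. Waki, "Perturbation analysis of singular semidefinite program and its application to a control problem", arXiv:1607.05568, first version, July 2016.

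[9] Y. Sekiguchi and H. Waki, "Perturbation analysis of singular semidefinite programs and its applications to control problems", arXiv:1607.05568, revision of November 2018. A journal version appeared in J. Optim. Theory Appl., 188, 2021; our numbering and comparison refer to the arXiv revision.

[10] G. W. Stewart, "On the continuity of the generalized inverse", SIAM J. Appl. Math., 17, 33–45, 1969.

[11] R. J.-B. Wets, "On the continuity of the value of a linear program and of related polyhedral-valued multifunctions", Math. Program. Study, 24, 14–29, 1985.
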